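# Which convex constraints admit a sequential solution in weighted anisotropic total variation denoising?

Claude

*Autonomous unpublished manuscript*

## Abstract

In anisotropic total variation (TV) denoising, a uniform interval constraint can be imposed after the unconstrained problem has been solved, whatever the data weights. We determine which other constraints can be postponed in this way, among the closed convex sets that contain a constant image. The second step may be any operation on the unconstrained solution, but it must be exact for all data and all penalty strengths. If arbitrary weights are allowed, the answer depends on the neighborhood graph. On a chain, the admissible constraints are exactly those preserved by monotone resampling. They include monotonicity and bounds on the $p$-variation. On a connected graph in which some pixel has three neighbors, they can restrict only the smallest and the largest intensity, and the second step is a thresholding. The sole exception concerns checkerboard images on bipartite graphs. On sufficiently large square or cubic grids, two alternating patterns of the weights $1$ and $\kappa>1$ already force an approximate form of this rigidity. For nearest-neighbor TV, we show that both terms of its error bound are needed.

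**Keywords:** denoising; total variation; weighted least squares; interval constraints; proximal decomposition; $p$-variation

## 1. Introduction

Total variation (TV) is a standard penalty for removing noise while keeping edges sharp. In x-ray CT and emission tomography the noise level changes across the image, so TV is usually paired with a weighted data term. Unequal weights also arise when denoising is the inner step of a diagonally preconditioned reconstruction algorithm. In both settings the weights change from one data set to the next.

Prior knowledge often takes the form of a convex constraint. Intensities may be confined to an interval, the total activity may be bounded, or a time course may be known to increase. It is attractive to run an existing unconstrained solver and to deal with the constraint afterwards.

Xu and Noo [1] proved that such a sequential solution is exact for anisotropic TV with arbitrary positive weights, provided that all pixels are confined to one common interval. For equal weights much more is available, since Yu's results on proximal decomposition [2] cover every convex constraint that is invariant under permutations of the pixels. This leaves a gap. Are there further constraints that, like intervals, can be postponed for all weights? Would a more elaborate second step enlarge the list?

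We answer both questions for closed convex constraints that contain a constant image, with exactness required for all data and all penalty strengths. For 1-D signals there are many further constraints, and we describe all of them. For images, apart from an exception involving checkerboards, the only further constraints are unions of uniform interval constraints.

Sec. 2 reduces the question for fixed weights to a test on neighboring pixels. Sec. 3 gives the classification for arbitrary weights on every connected graph. Sec. 4 shows that, on large grids, the conclusion for images persists approximately when the weights vary only by a bounded factor. Related work is discussed in Sec. 5, and Sec. 6 concludes. Examples, including those that show sharpness, are in the Appendix.

## 2. Constrained TV denoising with fixed data weights

Let $G$ be a graph on the pixels $1,\dots,N$ with edge set $E$. We study the problem

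$$\min_x\Big\{\frac12\sum_{i=1}^N w_i(x_i-y_i)^2+\lambda R(x)+\eta\, g(x)\Big\},\qquad R(x)=\sum_{ij\in E}\beta_{ij}|x_i-x_j|, \tag{1}$$

where $y\in\mathbb R^N$ is the data and $w_i,\beta_{ij},\lambda,\eta>0$. The $\beta_{ij}$ are fixed throughout. The function $g:\mathbb R^N\to(-\infty,\infty]$ is convex and lower semicontinuous. The main case is the indicator function of a closed convex set $C$, for which $\eta$ plays no role. We always assume that

$$g(f)<\infty\quad\text{for some } f \text{ with } R(f)=0. \tag{2}$$

For a constraint on a connected graph, this says that some constant image is feasible.

Let $x^*$ be the solution of (1), and let $\tilde x$ be the solution when $\eta g$ is omitted. We call $g$, or $C$, *sequential for $w$* if for all $\lambda,\eta>0$ there is a map $\Psi$ such that $x^*=\Psi(\tilde x)$ for every $y$. The map may depend on everything except $y$.

Write $W=\operatorname{diag}(w)$ and $\|x\|_w^2=\langle Wx,x\rangle$. The natural candidate for $\Psi$ is

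$$P(x)=\arg\min_z\big\{\tfrac12\|z-x\|_w^2+\eta g(z)\big\},$$

which for a constraint is the weighted projection onto $C$. For an edge $ij$, let $A_{ij}$ be the *averaging step* that replaces both $x_i$ and $x_j$ by $(w_ix_i+w_jx_j)/(w_i+w_j)$ and keeps all other entries.

**Claim 1.** *Under (2), the following are equivalent for a given $w$.*

*(a) $g$ is sequential for $w$.*

*(b) $g(A_{ij}x)\le g(x)$ for all $x$ and all $ij\in E$.*

*(c) $x^*=P(\tilde x)$ for all $y$, $\lambda$ and $\eta$.*

For a constraint, (b) says that averaging two neighbors preserves feasibility.

*Proof.* Since $R$ is finite, the two solutions are characterized by

$$W(y-\tilde x)\in\lambda\,\partial R(\tilde x),\qquad W(y-x^*)\in\lambda\,\partial R(x^*)+\eta\,\partial g(x^*). \tag{3}$$

The elements of $\partial R(x)$ are the vectors $p=\sum_{ij\in E}\beta_{ij}t_{ij}(e_i-e_j)$, where $t_{ij}=\operatorname{sign}(x_i-x_j)$ if $x_i\ne x_j$ and $t_{ij}\in[-1,1]$ otherwise. They satisfy $\langle p,x\rangle=R(x)$ and $\langle p,f\rangle=0$. We also use the identity

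$$\langle Wh,\;x-A_{ij}x\rangle=\frac{w_iw_j}{w_i+w_j}(x_i-x_j)(h_i-h_j). \tag{4}$$

We show that each of (a), (b) and (c) is equivalent to

$$(z_i-z_j)(h_i-h_j)\ge0\qquad\text{whenever } Wh\in\partial g(z)\text{ and } ij\in E. \tag{5}$$

*(b) implies (5).* The subgradient inequality gives $\langle Wh,z-A_{ij}z\rangle\ge g(z)-g(A_{ij}z)\ge0$. Now use (4).

*(5) implies (c), and hence (a).* If $z=P(x)$, then $W(x-z)\in\eta\,\partial g(z)$, so (5) yields

$$(z_i-z_j)(x_i-x_j)\ge(z_i-z_j)^2,\qquad ij\in E. \tag{6}$$

Thus $x_i-x_j$ has the sign of $z_i-z_j$ whenever the latter is nonzero, and $\partial R(x)\subseteq\partial R(z)$. Taking $x=\tilde x$ and adding $W(\tilde x-z)\in\eta\,\partial g(z)$ to the first relation in (3), we find that $z$ satisfies the second.

*(5) implies (b).* Let $g(x)<\infty$, $x'=A_{ij}x$ and $z=P(x')$. By (6), $z_i=z_j$, so (4) gives $\langle W(x'-z),x-x'\rangle=0$. The subgradient inequality at $z$ becomes

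$$\eta g(x)\ge\eta g(z)+\|x'-z\|_w^2 .$$

Hence $g(z)\le g(x)$. Because $g$ has an affine minorant, the same inequality shows that $z\to x'$ as $\eta\downarrow0$. Lower semicontinuity gives $g(x')\le g(x)$.

*(a) implies (5).* Suppose that (5) fails for some $z$ and $h$. Then there is a smallest $\eta>0$ such that $x=z+\eta h$ has $x_a=x_b$ on some edge $ab$ with $z_a\neq z_b$. Fix this $\eta$, and label the edge so that $z_a>z_b$.

By minimality, no edge difference has strictly opposite signs in $x$ and $z$. So there is $p\in\partial R(x)\cap\partial R(z)$ with $t_{ab}=1$. Since $x_a=x_b$, the vector $p'=p-2\beta_{ab}(e_a-e_b)$ also lies in $\partial R(x)$. For any $\lambda>0$, consider the data

$$y=x+\lambda W^{-1}p,\qquad y'=x+\lambda W^{-1}p'.$$

By (3), both have $\tilde x=x$, and $y$ has $x^*=z$. By (a), $y'$ also has $x^*=z$. Therefore

$$\lambda p'+\eta Wh=\lambda p''+\eta q\qquad\text{for some } p''\in\partial R(z),\ q\in\partial g(z).$$

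Taking the inner product with $f-z$, we obtain

$$2\lambda\beta_{ab}(z_a-z_b)=\eta\langle q-Wh,f-z\rangle\le\eta\,[\,g(f)-g(z)-\langle Wh,f-z\rangle\,].$$

The last expression is finite and independent of $\lambda$. This is a contradiction for large $\lambda$. ∎

## 3. Constraints that are sequential for all data weights

From now on $G$ is connected, and $C$ is a closed convex set containing a constant image. We call $C$ *universal* if it is sequential for every positive $w$.

A *copy step* overwrites one pixel with the value of a neighbor. Each copy step is a limit of averaging steps as a ratio of weights tends to infinity. Conversely, $A_{ij}x$ is a convex combination of the results of the two copy steps on $ij$. Claim 1 therefore gives

$$C\text{ is universal}\iff C\text{ is preserved by all copy steps}. \tag{7}$$

A connected graph is a chain, a ring, or has a vertex with at least three neighbors. We treat these cases in turn.

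### 3.1. Chains and rings

A *resampling* of a signal $x$ on a chain is a signal $(x_{\sigma(i)})_i$, where $\sigma:\{1,\dots,N\}\to\{1,\dots,N\}$ is nondecreasing. On a ring we extend $x$ periodically, and we require that $\sigma:\mathbb Z\to\mathbb Z$ be nondecreasing and not injective, with $\sigma(i+N)=\sigma(i)+N$.

**Claim 2.** *On a chain or a ring, $C$ is universal if and only if it is preserved by all resamplings. On a chain, this holds if and only if*

$$C=\{x:\ (x_{i_1},\dots,x_{i_M})\in B\ \text{ whenever } i_1\le\dots\le i_M\} \tag{8}$$

*for some $M\ge1$ and some closed convex $B\subseteq\mathbb R^M$.*

Uniform interval constraints are the case $M=1$. Example (ii) lists others.

*Proof.* Every copy step is a resampling. By (7), the first assertion follows if every resampling can be produced by copy steps.

List the distinct values of $\sigma$ in increasing order as $\alpha_k$, and let $\gamma_k$ be the first index with $\sigma(\gamma_k)=\alpha_k$. Place a token carrying the value $x_{\alpha_k}$ at position $\alpha_k$. A copy step can move a token to an adjacent position that holds no token. On a ring, all periodic translates of a token move together.

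We first bring the tokens to the increasing positions $\max(\alpha_k,\gamma_k)$ by moves to the right. If a token is short of its target and is blocked, the blocking token is also short of its target. Such a run of tokens must end, because a chain is finite and a ring has fewer than $N$ tokens per period. So some token can advance until all have arrived.

The same argument leads from the positions $\gamma_k$ to the same targets, and token moves are reversible. We can thus bring token $k$ to $\gamma_k$ for every $k$. Copying each token to the right across the block $\sigma^{-1}(\alpha_k)$ produces the resampled signal.

Finally, every set (8) is preserved by resampling. Conversely, a set preserved by resampling has the form (8) with $M=N$ and $B=C$. ∎

### 3.2. Images

Call $x$ a *checkerboard* if, for some level $t$, every edge has exactly one endpoint in $\{i:x_i>t\}$. With four neighbors per pixel in 2-D, this means that all pixels of one parity are brighter than all pixels of the other. With eight neighbors, or on any other non-bipartite graph, there are no checkerboards.

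For a closed convex $B\subseteq\mathbb R^2$, put

$$C_B=\{x:\ (x_i,x_j)\in B\ \text{ for all } i,j\in\{1,\dots,N\}\}.$$

If $l=\min_i x_i$ and $u=\max_i x_i$, convexity shows that $x\in C_B$ exactly when $[l,u]^2\subseteq B$. Membership thus depends only on $l$ and $u$, and $C_B$ is a union of boxes $[l,u]^N$.

**Claim 3.** *Let $G$ be connected, with a vertex that has at least three neighbors. A closed convex set $C$ containing a constant image is universal if and only if there is a closed convex $B\subseteq\mathbb R^2$ such that $C\subseteq C_B$ and every image in $C_B\setminus C$ is a checkerboard.*

*In that case, whenever $\tilde x$ is not a checkerboard, there are $l\le u$, depending on $\tilde x$ and $w$, such that*

$$x_i^*=\operatorname{median}\{\tilde x_i,l,u\}\qquad\text{for all } i. \tag{9}$$

*Proof.* Call an edge *flat* if its endpoints have the same value. A binary image is a checkerboard exactly when it has no flat edge. We first establish the following fact.

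(F) *From any nonconstant binary image, copy steps can produce every binary image $\chi$ that has a flat edge.*

Suppose first that $G$ is a star with three leaves. If the leaves agree, copy the center onto one of them. A value can be passed from any leaf to any other through the center. This connects the six nonconstant leaf patterns in the cycle $100,110,010,011,001,101$, and from these we also reach $000$ and $111$. We can therefore set the leaves as in $\chi$. Since $\chi$ has a flat edge, one further step sets the center.

Next let $G$ be a larger tree containing such a star, and use induction on $N$. Choose a leaf $v$ outside the star. Let $v'$ be its neighbor, and let $G'$ be $G$ without $v$. If the starting image is constant on $G'$, copy $v$ onto $v'$, so that it no longer is. There are two cases.

- Suppose that $\chi$ has a flat edge in $G'$. By induction, produce on $G'$ the image that equals $\chi_v$ everywhere except at one leaf of $G'$ other than $v'$. Copy $v'$ onto $v$. The image on $G'$ is still nonconstant, so induction lets us produce $\chi$ on $G'$.
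- Suppose that $vv'$ is the only flat edge of $\chi$. Flipping $\chi_{v'}$ gives an image covered by the first case. Produce that image, and copy $v$ onto $v'$.

For general $G$, take a spanning tree that contains a star with three leaves. If $\chi$ has a flat edge in the tree, we are done. Otherwise let $ij$ be a flat edge of $\chi$ in $G$. Flipping $\chi_i$ creates a flat tree edge, so we can produce the flipped image and then copy $j$ onto $i$. This proves (F).

Now let $C$ be universal, and define the closed convex set

$$B=\{(s,t):\ s\mathbf 1+(t-s)\chi\in C\ \text{ for every }\chi\in\{0,1\}^N\text{ with a flat edge}\}.$$

Take $x\in C$ and any two pixels $i,j$. Since $G$ is connected, copy steps can overwrite all values outside $\{x_i,x_j\}$ without changing pixels $i$ and $j$. If $x_i=x_j$, the result is constant, so $(x_i,x_j)\in B$. If $x_i\ne x_j$, the same conclusion follows from (F) and (7). Hence $C\subseteq C_B$.

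Let $x\in C_B$ not be a checkerboard, and let $l$ and $u$ be its extreme values, so that $(l,u)\in B$. If $l=u$, then $x\in C$. Otherwise let $\chi^t$ be the binary image of the set $\{x>t\}$, and write

$$x=\frac1{u-l}\int_l^u\big[\,l\mathbf 1+(u-l)\chi^t\,\big]\,dt .$$

Every $\chi^t$ has a flat edge. So $x$ is a convex combination of finitely many points of $C$, and $x\in C$.

For the converse, note that a copy step preserves $C_B$ and creates a flat edge. Its result is not a checkerboard and hence lies in $C$. By (7), $C$ is universal.

It remains to prove (9). Let $z$ be the weighted projection of $\tilde x$ onto $C_B$, with extreme values $l$ and $u$. Since $z\in[l,u]^N\subseteq C_B$, the point $z$ is also the projection onto this box, which is the right side of (9). Each set $\{z>t\}$ is empty, is the whole image, or equals $\{\tilde x>t\}$. Thus $z$ is not a checkerboard, and $z\in C$. It follows that $z$ is the projection onto $C$, which equals $x^*$ by Claim 1. ∎

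Conclusion (9) also holds for a penalty $g$ that satisfies (2) and is sequential for all weights. Indeed, $x^*=P(\tilde x)$ is the projection of $\tilde x$ onto the sublevel set $\{g\le g(x^*)\}$. By Claim 1(b) this set is preserved by copy steps, so it contains a constant image and is universal.

## 4. Constraints that are sequential for weights of bounded contrast

The proof of Claim 3 lets ratios of weights tend to infinity, whereas practical weights vary by a bounded factor. We now show that a fixed factor $\kappa>1$ has nearly the same effect on a large image. The maximum and the minimum are replaced by the $k$-th largest and the $k$-th smallest intensity.

Let the pixels form the grid $\{1,\dots,n\}^d$ with $d\ge2$ and $N=n^d$, and let $E$ contain all nearest-neighbor pairs. There are two *alternating* weight vectors, in which every such pair carries the weights $1$ and $\kappa$. Put

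$$\rho=1/\kappa,\qquad m=\lceil 2\ln N/\ln\kappa\rceil,\qquad\text{so that }\rho^m\le N^{-2}.$$

**Claim 4.** *Assume $n\ge5m$. Let $C$ be a closed convex set that contains a constant image and is sequential for the two alternating weight vectors. Take $x\in C$ and $1\le k\le N$. Let $l$ and $u$ be the $k$-th smallest and $k$-th largest entries of $x$, and let $r=\max_i x_i-\min_i x_i$. Then $C$ contains every image whose entries all satisfy*

$$l+\delta r\le z_i\le u-\delta r,\qquad\text{where}\quad\delta=\kappa^{-k}+\frac{37\,\kappa^2}{(\kappa-1)^2\,N}. \tag{10}$$

For a $512\times512$ image with $\kappa=2$ and $k=12$, we get $\delta<0.001$. Suppose that one feasible image, with values in $[0,1]$, has twelve pixels equal to $0$ and twelve equal to $1$, located anywhere. Then every image with values in $[0.001,0.999]$ is feasible. Examples (iii) and (iv) show that both terms of $\delta$ are needed.

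*Proof.* The cases $r=0$ and $l\ge u$ are trivial. An affine change of gray levels commutes with averaging, so we may assume that $x\in[0,1]^N$, $r=1$ and $l<u$. All paths below use nearest-neighbor edges.

The idea is to collect the bright and the dark values in two short rows of pixels, and then to use these rows to write an arbitrary binary pattern.

*Averaging along a path.* Let $v_1,\dots,v_s$ be a path of distinct pixels. Replacing all values on it by $\sum_t\rho^tx_{v_t}/\sum_t\rho^t$ preserves $C$.

To see this, minimize $\sum_t\rho^tz_{v_t}^2$ over those $z\in C$ that agree with $x$ off the path and satisfy $\sum_t\rho^tz_{v_t}=\sum_t\rho^tx_{v_t}$. This set is closed and nonempty, and the minimum is attained. By Claim 1, the averaging step with weight $\kappa$ at $v_t$ and weight $1$ at $v_{t+1}$ preserves the set. It strictly lowers the objective unless $z_{v_t}=z_{v_{t+1}}$. So the minimizer is constant on the path.

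Define the *bright error* of a value $\xi\in[0,1]$ as $\max(u-\xi,0)$ and its *dark error* as $\max(\xi-l,0)$. Both are convex in $\xi$ and at most $1$. In a path average, the pixels after the first $j$ carry at most the fraction $\rho^j$ of the weight. For either kind of error we therefore have two rules.

- (R1) If the first $j$ pixels have error at most $D$, the average has error at most $D+\rho^j$.
- (R2) If the first pixel has error $0$ and the others have error at most $D$, the average has error at most $\rho D$.

Fix a set $S$ of pixels. We construct an image $z^S\in C$ with bright error at most $\delta$ on $S$ and dark error at most $\delta$ off $S$.

*Step 1: choosing a strip.* Let $k'=\min(k,m)$. Mark $k'$ bright pixels with $x_i\ge u$ and $k'$ dark pixels with $x_i\le l$.

A *strip* is a block of three rows and $m$ columns. Its rows run along the first axis and are stacked along the second, and its last column has first coordinate less than $n$. Denote its outer rows by $a_1,\dots,a_m$ and $b_1,\dots,b_m$, and its middle row by $c_1,\dots,c_m$.

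There are $(n-m)(n-2)n^{d-2}\ge12N/25$ strips. At most $2k'\cdot2m\le4m^2\le4N/25$ of them have a marked pixel in an outer row. We call the others *good*. There are at least $N/4$ good strips; fix one.

Let $U$ be the set of pixels outside its two outer rows. This set is connected. Indeed, the cross-section of the grid just beyond column $m$ is connected and lies in $U$. It meets every line parallel to the first axis, and all but two of these lines lie in $U$. The remaining pixels of $U$ are adjacent to the line through the middle row.

Choose a spanning tree of $U$ rooted at $c_m$. For $v\in U$, let $\Gamma_a(v)$ be the path $a_1,\dots,a_m,c_m,\dots,v$, which follows the tree from $c_m$ on. Define $\Gamma_b(v)$ in the same way. The paths $\Gamma_a$ avoid row $b$, and the paths $\Gamma_b$ avoid row $a$. We track the bright error on row $a$ and the dark error on row $b$.

*Step 2: collecting the marked values.* Visit the marked pixels in order of nondecreasing depth in the tree. For a bright pixel $v$, first average along $\Gamma_a(v)$ with $v$ left out. Then average along the whole of $\Gamma_a(v)$ in reverse order, starting at $v$. For a dark pixel use $\Gamma_b(v)$.

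No marked pixel is altered before its visit. By (R1) and (R2), a visit changes the error bound $D$ of the row concerned to $\rho(D+\rho^m)$. Initially $D=1$, and each row takes part in $k'$ visits. Both rows thus end with error at most $\rho^{k'}+k'\rho^m$.

*Step 3: writing the pattern on $U$.* Visit all $v\in U$ in order of nonincreasing depth. Average along $\Gamma_a(v)$ if $v\in S$, and along $\Gamma_b(v)$ otherwise. During this step no pixel of $U$ is altered after its visit. By (R1), the errors on the two rows, and the error of the required kind at every pixel of $U$, are at most

$$\rho^{k'}+(k'+N-2m)\rho^m\le\rho^k+N\rho^m\le\rho^k+1/N=:D_0 .$$

Here we used $\rho^{k'}\le\rho^k+\rho^m$.

*Step 4: writing the pattern on the strip.* For $j=m-1,\dots,1$, visit $a_{j+1}$, $b_{j+1}$ and $c_{j+1}$, in this order. If the visited pixel $v$ belongs to $S$, average along

$$a_1,\dots,a_j,\ c_j,\ c_{j+1},\ v,$$

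where the last entry is omitted if $v=c_{j+1}$. Otherwise use $b_1,\dots,b_j$ in place of $a_1,\dots,a_j$.

These paths stay in the strip, and no pixel is altered after its visit. By (R1), round $j$ adds at most $3\rho^j$ to the error bounds on the first $j$ pixels of the outer rows. Column $j+1$ therefore ends with error at most

$$D_0+\frac{3\rho^j}{1-\rho}.$$

This bound also holds for $j=0$, where it exceeds $1$.

*Step 5: averaging over strips.* Each good strip has produced a point of $C$ from $x$. Let $z^S\in C$ be the mean of these points. A given pixel lies in column $j+1$ of at most three strips. By convexity, its error in $z^S$ is at most

$$D_0+\frac4N\sum_{j\ge0}\frac{9\rho^j}{1-\rho}=\rho^k+\frac1N+\frac{36}{(1-\rho)^2N}\le\delta .$$

Finally, let $z$ satisfy (10). For any $q\in\mathbb R^N$, the choice $S=\{i:q_i>0\}$ gives $\langle q,z\rangle\le\langle q,z^S\rangle$. No hyperplane strictly separates $z$ from the closed convex set $C$, so $z\in C$. ∎

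## 5. Discussion

The earlier sequential solutions for TV that we know of give sufficient conditions. For equal weights, Friedman et al. [3] treated the $\ell_1$ penalty, Yu [2] treated permutation-invariant functions, and Pustelnik and Condat [4] treated a common scalar function applied to every pixel. Xu and Noo [1] allowed arbitrary weights for uniform intervals. Our passage from (6) to statement (c) is the subdifferential argument of [1, 2]. The equivalence of (5) and (b) is an instance of the classical criterion for a convex set to be invariant under proximal maps [5]. What Claim 1 adds is that no other second step can succeed where $P$ fails. Adly et al. [6] obtain a decomposition for general sums by changing the first step, which we keep fixed.

The main contributions are the classifications in Claims 2 and 3 and the estimate in Claim 4, which to our knowledge are new. Their combinatorial ingredients have a history of their own. Copy steps generate the flow semigroup of a graph, introduced by Rhodes. The fact that a chain generates the order-preserving maps goes back to Aizenshtat, and moving tokens around cycles and branch vertices is standard in that subject; see [7, 8]. Repeated averaging with equal weights is Häggström's drink-sharing procedure [9]. Averaging a connected set through its edges and collecting from sources one at a time both appear in [10]. Claim 4 rests on the ability to bias each average in either direction, which lets a value travel far with exponentially small loss.

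On a chain, Claim 2 can be combined with a direct TV solver such as [11]. A constrained problem of the form (8) then requires one TV solve and one projection, with no alternation between the two. The projection itself may still require an iterative method.

Assumption (2) cannot be removed from Claim 1. A set consisting of one nonconstant image is trivially sequential, but it is not preserved by averaging on a connected graph.

## 6. Conclusions

We have classified, on every connected graph, the closed convex constraints containing a constant image that can be imposed after anisotropic TV denoising for all data, weights and penalty strengths. On chains and rings they are the constraints preserved by resampling. On all other connected graphs they restrict only the extreme intensities, checkerboards aside. For images, the solution of [1] is thus the only one of its kind, up to checkerboards and a data-dependent choice of thresholds. On sufficiently large grids, two weight patterns of bounded contrast already force every sequential constraint to contain the boxes (10).

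Our necessity results use all penalty strengths, and we have not determined what happens for one fixed $\lambda$ and one fixed $w$. Claim 4 is a necessary condition rather than a full classification, and the best dependence on $\kappa$ in its second term is open.

## Appendix

### Examples

**Example (i): failures for fixed weights.** Take $N=2$, $w=(1,3)$, $\lambda\beta_{12}=3$ and the constraint $x_1+x_2\le0$, which is permutation invariant. By (3), the data $(-1,3)$ and $(5,1)$ both give $\tilde x=(2,2)$. Their constrained solutions are $(-1,1)$ and $(0,0)$, with multipliers $3$ and $4$. No second step can recover both.

For the fused lasso term $g(x)=\sum_i|x_i|$, applying Claim 1(b) to $e_i$ and $e_j$ forces $w_i=w_j$ on every edge. With unequal neighboring weights, therefore, nothing can replace the soft-thresholding step of [3] for all $\lambda$ and $\eta$. By contrast, $\sum_iw_i\phi(x_i)$ is sequential for $w$ for every convex $\phi:\mathbb R\to\mathbb R$, by Jensen's inequality.

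**Example (ii): universal constraints on a chain.** For $\Delta\ge0$, each of the following has the form (8).

- A limit on the largest drop: $x_i-x_j\le\Delta$ for all $i\le j$. The case $\Delta=0$ is monotonicity.
- A limit on the depth of dips: $x_i-2x_j+x_k\le\Delta$ for all $i\le j\le k$.
- A bound on the $p$-variation, $p\ge1$: $\sum_{t}|x_{i_{t+1}}-x_{i_t}|^p\le\Delta$ for all $i_1\le\dots\le i_N$.

Monotonicity along both axes of a $2\times2$ grid, however, is not sequential for any weights. Start with the rows $(0,0)$ and $(1,1)$, and average the first column. The first row then decreases.

**Example (iii): the term $\kappa^{-k}$ is sharp.** Let $\pi_t=\rho^t/\sum_{s=1}^N\rho^s$. Define $Q(x)=\sum_t\pi_tx_{(t)}$, where $x_{(1)}\ge\dots\ge x_{(N)}$ are the sorted entries. Since $Q(x)$ is the maximum over all assignments of the coefficients $\pi_t$ to the pixels, $Q$ is convex.

Let $w\in[1,\kappa]^N$, $x_i\ge x_j$ and $x'=A_{ij}x$. Sort $x'$, breaking the tie so that $i$ precedes $j$. The coefficient of $i$ is then at least $\kappa$ times that of $j$. Moreover,

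$$0\le x'_j-x_j=\frac{w_i}{w_j}(x_i-x_i')\le\kappa\,(x_i-x'_i).$$

So this assignment gives $x$ a value of at least $Q(x')$, and $Q(x')\le Q(x)$. Every sublevel set of $Q$ is thus sequential for all $w\in[1,\kappa]^N$.

Now let $k\le N/2$ and $\kappa^{-k}\le1/2$. Take a binary $x$ with $k$ ones, so that $l=0$ and $u=r=1$, and let $C=\{Q\le Q(x)\}$. The largest constant in $C$ is $(1-\kappa^{-k})/(1-\kappa^{-N})$. Any $\delta$ that is valid in Claim 4 must therefore satisfy $\delta\ge\kappa^{-k}-\kappa^{-N}$.

**Example (iv): checkerboards and the term $1/N$.** On the nearest-neighbor grid, let $\chi$ be a binary checkerboard, and put

$$C=\Big\{x\in[0,1]^N:\ \sum_i|x_i-\chi_i|\ge1\Big\}.$$

The sum is affine on the cube, so $C$ is closed and convex. The two ends of a flat edge together contribute exactly $1$ to it. Hence $C$ contains the constant images in the cube and is preserved by copy steps, so it is universal.

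The set $C$ contains every binary image except $\chi$, which shows that the exception in Claim 3 does occur. For $0\le\delta\le1/2$, the image $\delta\mathbf 1+(1-2\delta)\chi$ lies in $C$ only if $N\delta\ge1$. For $k\le N/2$, choose a binary $x\ne\chi$ with at least $k$ zeros and $k$ ones. Any $\delta$ that is valid in Claim 4 must then satisfy $\delta\ge1/N$.
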